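\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nk}{\mathcal{N}_k}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{{\scriptstyle\mathcal{W}}}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

\begin{document}
\title{Minimax-Optimal Learning of Task Graphs\\ from Stochastic Gradient Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that cooperate over an unknown task graph must first estimate it from noisy, locally trained models. Wan and Vlaski bounded the mean-square error of such a Laplacian estimate by $O(1/M+\mu)$, where $M$ is the model dimension and $\mu$ the stepsize, using a Gaussian surrogate for the iterates. This paper determines how much of the learning-induced error is necessary. We cross-correlate two non-cooperative runs and analyze their actual iterates. The $O(\mu)$ floor becomes $O(\min\{\mu,k_H^2M\mu^2\})$, where $k_H$ is the Lipschitz constant of the Hessians. For quadratic costs the floor disappears, and the estimator is consistent at a fixed stepsize. Under sub-Gaussian gradient noise we obtain a finite-time bound that grows only logarithmically with the network size at fixed degree. A lower bound for all stochastic gradient procedures, including centralized ones, matches it up to absolute constants on every connected graph in an explicit small-error regime. In particular, error $O(1/M)$ takes $O(\log M)$ iterations for quadratic costs and $\Omega(M)$ iterations in general.
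\end{abstract}

\begin{IEEEkeywords}
Decentralized learning, graph Laplacian estimation, minimax rates, multitask learning, stochastic gradient descent.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{N}{etworks} of learning agents often face tasks that are related but not identical. Suppose that each of $K$ agents seeks the minimizer $w_k^o\in\R^M$ of its own cost $J_k$. If a graph Laplacian $L$ describes how the tasks are related, the agents can share information by solving
\begin{equation}\label{eq:reg}
\W_L^o\triangleq\operatorname*{arg\,min}_{\W}\ \sum_{k=1}^KJ_k(w_k)+\frac{\eta}{2}\W^\top(L\otimes I_M)\W ,
\end{equation}
where $\W=\operatorname{col}\{w_1,\ldots,w_K\}$ \cite{Nassif}. The edge weights are rarely known in advance.

Wan and Vlaski \cite{WV} proposed to learn them. They model the tasks as a Gaussian Markov random field (GMRF) with precision matrix $L$, run non-cooperative stochastic gradient descent (SGD) with stepsize $\mu$, and invert local sample covariances of the iterates. The leading terms of their main bound \cite[Theorem~1]{WV} on $\E\|\widehat L-L\|^2$ are, up to constants,
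\begin{equation}\label{eq:WV}
\sum_{k=1}^K\|L_{\Nk,\Nk}\|^4\left[\big(\|\Phi\|^2+\|L^{-1}\|^2\big)\frac KM+\mu\Tr(L^{-1})\frac{\Tr(\Phi)}{M}\right].
\end{equation}
Here $\Nk$ is the neighborhood of agent $k$, and $\mu\Phi$ is the $MK\times MK$ steady-state covariance of the iterates. The second term does not decay with $M$, and both terms grow polynomially with $K$. The derivation replaces the iterates by a Gaussian surrogate with a deterministic block-diagonal $\Phi$. It also assumes that the sample covariances are always close enough to their targets to be inverted stably.

We ask what it really costs to observe the tasks only through stochastic gradients. Let $\phi=\mu\sigma^2/\nu$ be the scale of the per-coordinate variance of the iterates, where $\sigma^2$ is the gradient noise level and $\nu$ is the strong convexity constant. Let $\lambda$ bound the diagonal of $L$, and let $d$ be the largest neighborhood size. In an explicit small-error regime, the answer is
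\begin{equation}\label{eq:headline}
\lambda^2(1+\lambda\phi)^2\,\frac{d+\log K}{M}+\lambda^3\min\Big\{\phi,\ \frac{k_H^2}{\nu^2}M\phi^2\Big\}.
\end{equation}
An estimator built from one exchange between neighbors attains this rate. With $\phi=\sigma^2/(\nu^2N)$, no procedure using $N$ stochastic gradients per agent improves on it. Thus the fluctuation of the iterates only inflates the $1/M$ term. A floor arises only when the Hessians vary.

\subsection{Relation to Existing Studies}
\noindent\textbf{Joint learning of models and graphs:}
The closest works are \cite{WV} and its centralized predecessor \cite{WV0}, both of which have an $O(\mu)$ floor. We take the model and the two-phase architecture from \cite{WV}.

\textbf{Graph learning:}
Local covariance inversion on a known graph, followed by averaging along edges, is due to Wiesel and Hero \cite{WH}. Meng \emph{et al.} \cite{Meng} extended it and proved Frobenius norm bounds. Hu and Negahban \cite{HN} obtained optimal spectral norm rates by local inversion for bandable precision matrices. These works assume exact independent samples. Correcting second moments with replicated measurements is a classical errors-in-variables device \cite{Fuller}, and high-dimensional problems with additive measurement noise are treated in \cite{LW,RZ}. SGD errors differ from such noise because they are biased and depend on the signal. This difference produces the second term of \eqref{eq:headline}.

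\textbf{Stochastic approximation:}
Comparison of SGD with a linearized recursion is standard \cite{Sayed}. In fixed dimension, its stationary bias is known to vanish for quadratic costs and to be $O(\mu)$ for smooth ones \cite{DDB}. We determine how this bias enters the Laplacian as $M$ grows. The oracle lower bounds of \cite{ABRW,RR} concern optimization error. They do not imply a floor for $L$, which can be estimated consistently even when the tasks cannot. Our lower bound uses the classical idea of changing a cost where the algorithm does not query it \cite{NY}.

\subsection{Summary of Contributions}
\begin{itemize}
\item \textbf{A smaller floor for the actual iterates:} Theorem~\ref{thm:moment} improves \eqref{eq:WV} under a fourth-moment noise condition. It uses no surrogate and no structural assumption on $\Phi$, and it has no floor for quadratic costs.
\item \textbf{A sharp finite-time bound:} Theorem~\ref{thm:main} gives \eqref{eq:headline}, plus a second-order remainder, under sub-Gaussian noise. The conditioning of $L$ affects only the logarithmic burn-in time.
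\item \textbf{Fundamental limits:} Theorem~\ref{thm:lower} shows that both terms of \eqref{eq:headline} are necessary for every adaptive stochastic gradient procedure.
\end{itemize}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle A,B\rangle=\Tr(A^\top B)$, and $e_k$ for the $k$th coordinate vector. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

\section{Models and Proposed Algorithm}
\subsection{GMRF Prior for Model Parameters}
Let $\mathcal G$ be a known connected undirected graph on $K\ge2$ nodes. The set $\Nk$ consists of $k$ and its neighbors. Put $n_k=|\Nk|$ and $d=\max_kn_k$. A matrix is \emph{supported on} $\mathcal G$ if its $(j,k)$ entry vanishes for $j\notin\Nk$. Let $\mathcal C_{\mathcal G}$ be the closed convex cone of symmetric matrices supported on $\mathcal G$ with nonpositive off-diagonal entries and nonnegative row sums. These are graph Laplacians with nonnegative edge and self-loop weights.

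\begin{assumption}[GMRF model]\label{as:gmrf}
The matrix $L\in\mathcal C_{\mathcal G}$ is positive definite. The rows of $X\triangleq[w_1^o,\ldots,w_K^o]\in\R^{M\times K}$ are independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma=L^{-1}$.
\end{assumption}

We write $\ell_k=Le_k$. Agent $k$ knows a bound $\lambda_k\ge\max_{j\in\Nk}L_{jj}$, and $\lambda\triangleq\max_k\lambda_k$.

\subsection{Non-Cooperative Phase for Laplacian Estimation}
In a \emph{run}, each agent starts from $w_{k,0}=0$ and iterates
\begin{equation}\label{eq:sgd}
w_{k,i}=w_{k,i-1}-\mu_i\big(\nabla J_k(w_{k,i-1})+s_{k,i}\big),\qquad i=1,\ldots,N,
\end{equation}
where $s_{k,i}$ is the gradient noise. The costs are determined by $X$. The network performs two runs on separate data, so that the runs are independent given $X$. Collect their final iterates as the columns of $Y,Y'\in\R^{M\times K}$, and define
\begin{equation}\label{eq:cross}
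\widehat\Sigma\triangleq\frac1MY^\top Y'.
\end{equation}
The vector $\ell_k$ is supported on $\Nk$ and satisfies $\Sigma\ell_k=e_k$. It is therefore the column of $(\Sigma_{\Nk,\Nk})^{-1}$ indexed by $k$, padded with zeros. This leads to Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Task Graph Estimation from Two Runs}\label{alg}
\begin{algorithmic}[1]
\STATE Each agent performs two runs of \eqref{eq:sgd} and sends both final iterates to its neighbors.
\STATE Agent $k$ sets $\widehat\ell_k$ to the column of $(\widehat\Sigma_{\Nk,\Nk})^{-1}$ indexed by $k$, padded with zeros. If the inverse does not exist, or this column has norm above $4\lambda_k$, it sets $\widehat\ell_k=0$.
\STATE With $\widetilde L=[\widehat\ell_1,\ldots,\widehat\ell_K]$, neighbors average their shared entries to form $\overline L=(\widetilde L+\widetilde L^\top)/2$.
\STATE Return a matrix $\widehat L\in\mathcal C_{\mathcal G}$ nearest to $\overline L$ in spectral norm.
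\end{algorithmic}
\end{algorithm}

Since $L\in\mathcal C_{\mathcal G}$,
\begin{equation}\label{eq:proj}
\|\widehat L-L\|\le2\|\overline L-L\|\le2\|\widetilde L-L\|.
\end{equation}
Step 4, like the projection in \cite{WV}, is a convex program that couples the agents. It serves only to return a valid Laplacian. Theorems~\ref{thm:moment} and~\ref{thm:main} also hold for the one-hop estimate $\overline L$.

\section{Estimation Quality Analysis}
For a given run, let $\mathcal F_i$ be generated by $X$ and the iterates up to time $i$, and put $s_i=\operatorname{col}\{s_{1,i},\ldots,s_{K,i}\}$. The next two assumptions are the cost assumption of \cite{WV} and the agent-wise form of the first part of its noise assumption.

\begin{assumption}[Cost functions]\label{as:cost}
Each $J_k$ is twice differentiable with $\nu I\preceq\nabla^2J_k\preceq\delta I$, where $\nu>0$. Its Hessian is $k_H$-Lipschitz in spectral norm.
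\end{assumption}

\begin{assumption}[Gradient noise]\label{as:noise}
In each run, $\E[s_i|\mathcal F_{i-1}]=0$ and
$\E[\|s_{k,i}\|^4|\mathcal F_{i-1}]\le\beta^4\|w_{k,i-1}-w_k^o\|^4+\sigma_s^4$.
\end{assumption}

The noise may be dependent across coordinates and agents, and its covariance may depend on $X$. The floor in all our results is governed by the function
\begin{equation}\label{eq:b}
b^2(\phi)\triangleq\min\Big\{\phi,\ \frac{k_H^2}{\nu^2}M\phi^2\Big\}.
\end{equation}

\subsection{Laplacian Estimation Error}
\begin{theorem}[Steady-state error]\label{thm:moment}
Let Assumptions~\ref{as:gmrf}--\ref{as:noise} hold with a constant stepsize $\mu\le\min\{1/\delta,\nu/(8\beta^2)\}$. Let $\sigma^2\ge\sigma_s^2/M$ be any number such that $\limsup_i\|\E[s_is_i^\top|X]\|\le\sigma^2$ almost surely in both runs, and set $\phi=\mu\sigma^2/\nu$. Then, for every $M$,
\begin{equation}\label{eq:thm1}
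\limsup_{N\to\infty}\E\|\widehat L-L\|^2\le C\sum_{k=1}^Kn_k\lambda_k^2\left[\frac{1+n_k\lambda_k\phi(1+\lambda_k\phi)}{M}+\lambda_kb^2(\phi)\right].
\end{equation}
The same bound holds for $\limsup_N\E\|\overline L-L\|_F^2$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:moment}.\end{proof}

The condition on $\sigma^2$ only names the noise level: the proof shows that a finite value always exists.

To compare with \eqref{eq:WV}, suppose that $\mu\Phi$ is of order $\phi I$, that $\lambda_k=\max_{j\in\Nk}L_{jj}$, and that $d\lambda\phi\le1$. We always have $\lambda_k\le\|L_{\Nk,\Nk}\|$, $\|L^{-1}\|\ge1/\lambda_k$ and $\Tr(L^{-1})\ge n_k/\lambda_k$. Up to constants, \eqref{eq:thm1} thus reduces the first term at node $k$ by a factor of at least $K/n_k$, and the second by a factor of at least $K\phi/b^2(\phi)\ge K$. For quadratic costs the second term is zero.

Lighter tails allow us to remove the sum over the agents and to work in finite time. The following assumption replaces Assumption~\ref{as:noise}.

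\begin{assumption}[Sub-Gaussian noise and local data]\label{as:sg}
In each run:

1) $\E[\exp(a^\top s_i)|\mathcal F_{i-1}]\le\exp(\sigma^2\|a\|^2/2)$ for all $a\in\R^{MK}$.

2) The cost $J_k$ is determined by $w_k^o$, and the trajectory of agent $k$ is independent of $X$ given $w_k^o$.
\end{assumption}

Part 2) holds when the law of the data of agent $k$ depends only on its own task, as in the likelihood model of \cite{WV}. We allow any positive deterministic stepsizes satisfying
\begin{equation}\label{eq:steps}
\mu_i\le\frac1\delta,\qquad \mu_{i-1}\le\mu_i\Big(1+\frac{\nu\mu_i}2\Big),\qquad 2\nu\sum_{i=1}^N\mu_i\ge\log\big(M\lambda\max_k\Sigma_{kk}\big).
\end{equation}
Every constant stepsize $\mu\le1/\delta$ qualifies after a logarithmic burn-in. The topology enters through
\begin{equation}\label{eq:tau}
\tau(L)\triangleq\max_k\Big(L_{kk}\sum_{j\in\Nk}L_{jj}\Big)+\lambda^2\log K\ \le\ \lambda^2(d+\log K).
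\end{equation}

\begin{theorem}[Finite-time error]\label{thm:main}
Let Assumptions~\ref{as:gmrf}, \ref{as:cost} and \ref{as:sg} hold, together with \eqref{eq:steps}. Set $\phi=\mu_N\sigma^2/\nu$ and
\[
\epsilon\triangleq(1+\lambda\phi)^2\frac{d+\log K}{M}+d\lambda b^2(\phi).
\]
Then
\begin{equation}\label{eq:thm2}
\E\|\widehat L-L\|^2\le C\Big[\underbrace{(1+\lambda\phi)^2\frac{\tau(L)}M}_{\text{fluctuation}}+\underbrace{\lambda^3b^2(\phi)}_{\text{floor}}+\underbrace{d\lambda^2\epsilon^2}_{\text{second order}}\Big].
\end{equation}
If only one run is used ($Y'=Y$) and $\lambda\phi\le1$, then \eqref{eq:thm2} holds with the additional term $Cd\lambda^4\phi^2$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The one-run estimator is that of \cite{WV}, apart from the cap in Step 2 and the norm in Step 4. For quadratic costs its floor is therefore $O(\mu^2)$.

A single snapshot cannot do better than order $\mu^2$ when the noise level is unknown. Take $J_k(w)=\frac\nu2\|w-w_k^o\|^2$ and independent $\mathcal N(0,\sigma^2I)$ noise. In steady state the rows of $Y$ are independent $\mathcal N(0,L^{-1}+tI)$ vectors, with $t=\phi/(2-\mu\nu)$. The choice $L=\lambda I$ gives the same law as $L=(\lambda^{-1}+t/2)^{-1}I$ with half the noise variance. Every function of $Y$ thus has mean-square error at least $c\lambda^2\min\{1,\lambda\phi\}^2$ in one of the two cases, for all $M$. The second run removes this ambiguity.

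\subsection{Fundamental Limits}
An \emph{$N$-round procedure} chooses one query point per agent in each of $N$ rounds and receives the stochastic gradients at those points. Its queries and its final estimate may be arbitrary randomized functions of all earlier answers of all agents.

Fix $\mathcal G,\nu,\delta,k_H,\sigma,\lambda$ and $\omega\ge4$. Consider all problems satisfying Assumptions~\ref{as:gmrf} and~\ref{as:cost} in which $L_{kk}\le\lambda$ and $\Sigma_{kk}\le\omega/\lambda$ for all $k$, each $J_k$ is determined by $w_k^o$, and the noise vectors are independent $\mathcal N(0,\sigma^2I_M)$. Let $\mathcal R_N$ be the infimum, over $N$-round procedures, of the worst-case value of $\E\|\widehat L-L\|^2$ on this class. Put
\[
\phi_*\triangleq\frac{\sigma^2}{\nu^2N}.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
If $\delta\ge3\nu$, $M\ge d(d+\log K)(1+\lambda\phi_*)^2$ and $2^M\ge4KN$, then
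\begin{equation}\label{eq:thm3}
\mathcal R_N\ge c\Big[\lambda^2(1+\lambda\phi_*)^2\frac{d+\log K}M+\lambda^3b^2\big(\min\{\phi_*,1/\lambda\}\big)\Big].
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{corollary}[Minimax rate]\label{cor}
Assume the conditions of Theorem~\ref{thm:lower} and $N\ge3(\delta/\nu)\log(\omega M)$. Suppose that either $k_H=0$, or both $\lambda\phi_*\le1$ and $d^3\lambda b^2(\phi_*)\le1$. Then
\[
\mathcal R_N\asymp\lambda^2(1+\lambda\phi_*)^2\frac{d+\log K}M+\lambda^3b^2(\phi_*),
\]
and Algorithm~\ref{alg} attains this rate.
\end{corollary}
\begin{proof}
Take $\lambda_k=\lambda$ and two runs of length $n=\lfloor N/2\rfloor$. Use the constant-then-decaying schedule $1/\mu_i=\delta+\frac\nu4\max\{i-n/2,0\}$, of the type studied in \cite{Stich}. Then $\mu_{i-1}/\mu_i\le1+\nu\mu_{i-1}/4\le5/4$, and hence $\mu_{i-1}/\mu_i\le1+\nu\mu_i/2$. Also $2\nu\sum_{i\le n}\mu_i\ge\nu(N-3)/(2\delta)\ge\log(\omega M)$. So \eqref{eq:steps} holds, and $\phi=\mu_n\sigma^2/\nu\le24\phi_*$. The hypotheses give
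$d\epsilon^2\le C[(1+\lambda\phi_*)^2(d+\log K)/M+\lambda b^2(\phi_*)]$.
Now combine \eqref{eq:tau}, \eqref{eq:thm2} and \eqref{eq:thm3}.
\end{proof}

Let $M$ grow with the other problem constants fixed. Bound \eqref{eq:WV} is $O(1/M)$ only when $\mu=O(1/M)$, in which case steady state takes $\Omega(M)$ iterations to reach. For quadratic costs, Corollary~\ref{cor} gives the same accuracy after $O(\log M)$ iterations. For any fixed $k_H>0$, Theorem~\ref{thm:lower} shows that $\Omega(M)$ iterations are necessary in the worst case.

\subsection{Laplacian-Induced Error in Multitask Learning}
The cooperative phase of \cite{WV} solves \eqref{eq:reg} with $\widehat L$ in place of $L$. Since $\widehat L\succeq0$, that objective is $\nu$-strongly convex, and its gradient at $\W_L^o$ equals $\eta((\widehat L-L)\otimes I_M)\W_L^o$. As in \cite[Lemma~3]{WV}, it follows that
\[
\E\,\frac{\|\W^o_{\widehat L}-\W_L^o\|^2}{\|\W_L^o\|^2}\le\frac{\eta^2}{\nu^2}\,\E\|\widehat L-L\|^2,
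\]
with the convention $0/0=0$. Both upper bounds therefore carry over to the relative error of the multitask solution.

\section{Examples}
\subsection{Linear Regression}
Let agent $k$ observe $u_{k,i}\sim\mathcal N(0,I_M/M)$ and the response $u_{k,i}^\top w_k^o+v_{k,i}$, where $v_{k,i}\sim\mathcal N(0,\sigma_v^2)$ and all regressors and noises are independent. This scaling keeps the range of stable stepsizes independent of $M$. For the square loss, $\nu=\delta=1/M$, $k_H=0$, $\beta^2\le C/M$ and $\sigma_s^2\le C\sigma_v^2$. The gradient noise covariance at $w$ is at most $(\sigma_v^2/M+2\|w-w_k^o\|^2/M^2)I$. By \eqref{eq:m4} below, we may take $\phi=C\mu\sigma_v^2$ whenever $\mu\le c$. Theorem~\ref{thm:moment} then gives error $O(1/M)$ at every such fixed stepsize.

\subsection{Impact of Topology}
Take unit edge and self-loop weights. On a ring with $\phi\le1$ and $M\ge\log K$, bound \eqref{eq:WV} with $\mu\Phi=\phi I$ is at least of order $K^2/M+K^3\phi$. Theorem~\ref{thm:main} gives $C(\log K/M+b^2(\phi))$.

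On a star, \eqref{eq:WV} is at least of order $K^6/M$, whereas $\tau(L)\asymp K^2\log K$ and $\|L\|\asymp K$. For quadratic costs with $K\phi\le1$ and $M\ge K^3$, the error relative to $\|L\|^2$ is $O(\log K/M)$, as on the ring.

\section{Conclusion}
Cross-correlating two runs removes the part of the stepsize floor that is due to the fluctuation of the iterates. The remaining floor is caused by variation of the Hessians, and no stochastic gradient procedure avoids it. Two questions remain open. We have not determined the minimax rate outside the regime of Corollary~\ref{cor}, where the last term of \eqref{eq:thm2} can dominate. Also, the multiplicative noise of linear regression is covered by Theorem~\ref{thm:moment} but not by Theorem~\ref{thm:main}.

\appendices
\section{Common Ingredients}\label{app:common}
\paragraph{Local inversion}
Let $\Lambda=\operatorname{diag}(L_{11},\ldots,L_{KK})$. Diagonal dominance gives $L\preceq2\Lambda$ and $\|\ell_k\|_1\le2L_{kk}$. The Cauchy--Schwarz inequality gives $\Sigma_{kk}\ge1/L_{kk}$.

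Let $Q_k\in\R^{K\times n_k}$ be $(\Sigma_{\Nk,\Nk})^{-1/2}$ padded with zero rows, and let $\Gamma_k=Q_kQ_k^\top$. The Schur complement formula yields $(\Sigma_{\Nk,\Nk})^{-1}\preceq L_{\Nk,\Nk}$, so
\begin{equation}\label{eq:gamma}
x^\top\Gamma_kx\le2\sum_{j\in\Nk}L_{jj}x_j^2,\qquad\|Q_k\|^2\le2\lambda_k .
\end{equation}
Moreover, $\Gamma_k\Sigma x=x$ whenever $x$ is supported on $\Nk$. In particular $\Gamma_ke_k=\ell_k$. For any $K\times K$ matrix $B$, define
\[
r_k(B)=\|Q_k^\top BQ_k\|,\qquad r(B)=\max_kr_k(B),\qquad\T(B)=[\Gamma_1B\ell_1,\ldots,\Gamma_KB\ell_K].
\]
If $B$ is supported on $\mathcal G$, then $\|B^\top x\|^2\le\sum_k\|Be_k\|^2\|x_{\Nk}\|^2$. Each node lies in at most $d$ neighborhoods, so in this case
\begin{equation}\label{eq:col}
\|B\|\le\sqrt d\,\max_k\|Be_k\|.
\end{equation}

\begin{lemma}[Linearization]\label{lem:lin}
For every $B$, $\|\T(B)\|\le2\lambda\sqrt d\,r(B)$. With $E=\widehat\Sigma-\Sigma$,
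\[
\|\widehat\ell_k-\ell_k\|\le12\lambda_k\min\{1,r_k(E)\},\qquad\|\widetilde L-L+\T(E)\|\le28\lambda\sqrt d\,r(E)^2 .
\]
\end{lemma}
\begin{proof}
The vector $\Gamma_kB\ell_k=Q_k(Q_k^\top BQ_k)Q_k^\top e_k$ has norm at most $2\lambda_kr_k(B)$. With \eqref{eq:col}, this gives the first claim.

Let $\Delta=Q_k^\top EQ_k$. If $\|\Delta\|\le1/2$, the local inverse exists and the column in Step 2 is $Q_k(I+\Delta)^{-1}Q_k^\top e_k$. Its norm is at most $4\lambda_k$, so it is kept. Therefore
\[
\widehat\ell_k-\ell_k=-Q_k(I+\Delta)^{-1}\Delta Q_k^\top e_k,\qquad
\widehat\ell_k-\ell_k+\Gamma_kE\ell_k=Q_k(I+\Delta)^{-1}\Delta^2Q_k^\top e_k .
\]
These vectors have norms at most $4\lambda_k\|\Delta\|$ and $4\lambda_k\|\Delta\|^2$. If $\|\Delta\|>1/2$, the cap gives $\|\widehat\ell_k-\ell_k\|\le6\lambda_k$, and so $\|\widehat\ell_k-\ell_k+\Gamma_kE\ell_k\|\le6\lambda_k+2\lambda_k\|\Delta\|\le28\lambda_k\|\Delta\|^2$. Apply \eqref{eq:col} once more.
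\end{proof}

\paragraph{Splitting the iterates}
Let $H_k=\nabla^2J_k(w_k^o)$. Using the actual noise of the run, define
\[
z_{k,i}=(I-\mu_iH_k)z_{k,i-1}-\mu_is_{k,i},\qquad z_{k,0}=0,\qquad p_{k,i}=w_{k,i}-w_k^o-z_{k,i}.
\]
For $\mu_i\le1/\delta$, the gradient map $\mathsf G(w)=w-\mu_i\nabla J_k(w)$ is $(1-\nu\mu_i)$-Lipschitz. Since
\[
p_{k,i}=\mathsf G(w_{k,i-1})-\mathsf G(w_k^o+z_{k,i-1})-\mu_i\big[\nabla J_k(w_k^o+z_{k,i-1})-H_kz_{k,i-1}\big],
\]
the Lipschitz condition on the Hessian gives
\begin{equation}\label{eq:p}
\|p_{k,i}\|\le(1-\nu\mu_i)\|p_{k,i-1}\|+\mu_ik_H\|z_{k,i-1}\|^2 .
\end{equation}
Let $Z$ and $P$ have columns $z_{k,N}$ and $p_k\triangleq p_{k,N}$, so that $Y=X+Z+P$. Primes refer to the second run. With $E_0=X^\top X/M-\Sigma$,
\begin{equation}\label{eq:dec}
E=E_0+\frac{Z^\top Y'+(X+P)^\top Z'}M+\frac{X^\top P'+P^\top X}M+\frac{P^\top P'}M .
\end{equation}
Given $X$, the matrix $Z$ is independent of $Y'$, and $Z'$ is independent of $X+P$.

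Finally, $XQ_k$ has independent standard Gaussian entries. By \cite[Theorem~4.6.1]{Ver}, with probability at least $1-2e^{-t^2}$,
\begin{equation}\label{eq:wishart}
r_k(E_0)\le C(x+x^2),\qquad x=(\sqrt{n_k}+t)/\sqrt M .
\end{equation}

\section{Proof of Theorem~\ref{thm:moment}}\label{app:moment}
Until the last step, expectations and $L_q$ norms are conditional on $X$. We write $b^2=b^2(\phi)$.

\paragraph{Moments of the iterates}
For all vectors $a,y$,
\[
\|a+y\|^4\le\|a\|^4+4\|a\|^2a^\top y+8\|a\|^2\|y\|^2+3\|y\|^4.
\]
Hence $\E[y|a]=0$ implies $\|a+y\|_{L_4}^2\le\|a\|_{L_4}^2+4\|y\|_{L_4}^2$. Put $m_i=\|w_{k,i}-w_k^o\|_{L_4}^2$. Assumption~\ref{as:noise} gives $\|s_{k,i}\|_{L_4}^2\le\beta^2m_{i-1}+\sigma_s^2$, so
\[
m_i\le(1-\nu\mu+4\mu^2\beta^2)m_{i-1}+4\mu^2\sigma_s^2\le(1-\nu\mu/2)m_{i-1}+4\mu^2\sigma_s^2 .
\]
It follows that
\begin{equation}\label{eq:m4}
\limsup_im_i\le8\mu\sigma_s^2/\nu\le8M\phi,\qquad\limsup_i\|s_{k,i}\|^2_{L_4}\le2\sigma_s^2 .
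\end{equation}
In particular, a finite $\sigma^2$ exists. The same inequality applied to $z_{k,i}$ gives $\limsup_i\|z_{k,i}\|_{L_4}^2\le8M\phi$. We bound $p_{k,i}$ once by the triangle inequality and once by \eqref{eq:p}:
\begin{equation}\label{eq:p2}
\limsup_i\|p_{k,i}\|_{L_2}\le\min\big\{2\sqrt{8M\phi},\ 8k_HM\phi/\nu\big\}\le8\sqrt M\,b .
\end{equation}
The vector $\operatorname{col}\{z_{k,i}\}_k$ is centered. Its covariance $\Pi_i$ obeys $\|\Pi_i\|\le(1-\nu\mu)\|\Pi_{i-1}\|+\mu^2\|\E s_is_i^\top\|$, so $\limsup_i\|\Pi_i\|\le\phi$.

\paragraph{The error at node $k$}
By Lemma~\ref{lem:lin}, it suffices to bound $\E\min\{1,r_k(E)\}^2$. The required bound is trivial if $n_k>M$, so assume $n_k\le M$. Write $Q=Q_k$, with columns $q_a$, and set
\[
\xi=\|XQ\|^2/M,\qquad\pi=\|PQ\|/\sqrt M,\qquad\pi'=\|P'Q\|/\sqrt M .
\]
If $U$ is independent of $Z$ given $X$, then
\[
\E\|Q^\top Z^\top UQ\|_F^2=\sum_{a,a'}\E\langle Uq_{a'}q_a^\top,Z\rangle^2\le\|\Pi_N\|\,\|Q\|_F^2\,\E\|UQ\|_F^2 .
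\]
The same holds for $Z'$. We have $\|Q\|_F^2\le2n_k\lambda_k$. For $U=Y'$ and $U=X+P$, the moment bounds above and $b^2\le\phi$ give $\limsup_N\E\|UQ\|_F^2\le Cn_kM(\xi+\lambda_k\phi)$. This controls the second term of \eqref{eq:dec}.

The third term has $r_k\le\sqrt\xi(\pi+\pi')$. The fourth has $\min\{1,r_k\}\le\min\{1,\pi\pi'\}\le\pi+\pi'$. By \eqref{eq:gamma} and \eqref{eq:p2}, $\limsup_N\E(\pi+\pi')^2\le Cn_k\lambda_kb^2$. Altogether,
\[
\limsup_N\E\min\{1,r_k(E)\}^2\le C\Big[r_k(E_0)^2+\frac{n_k^2\lambda_k\phi(\xi+\lambda_k\phi)}M+(1+\xi)n_k\lambda_kb^2\Big].
\]
Now average over $X$. The reverse Fatou lemma applies because the conditional expectations on the left are at most one. By \eqref{eq:wishart}, $\E r_k(E_0)^2\le Cn_k/M$ and $\E\xi\le C$. Multiplying by $144\lambda_k^2$ and summing over $k$ bounds $\limsup_N\E\|\widetilde L-L\|_F^2$. Symmetrization does not increase the Frobenius error, and \eqref{eq:proj} completes the proof. \hfill$\blacksquare$

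\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The cap and \eqref{eq:col} give $\|\widetilde L-L\|^2\le36d\lambda^2$, so we may assume $\epsilon\le1$. Put $h=d+\log K$ and $\bar b^2=b^2(\phi)+1/(\lambda M)$. Then
\begin{equation}\label{eq:small}
h/M\le\epsilon\le1,\qquad d\lambda\bar b^2\le\epsilon .
\end{equation}
For a random variable $\xi\ge0$ and a number $a$, write $\xi\prec a$ if $\|\xi\|_{L_q}\le C_qa$ for all $q\ge1$, where $C_q$ depends only on $q$. By the Minkowski and H\"older inequalities, such bounds can be added and multiplied.

\paragraph{Probabilistic tools}
Suppose a random $m\times n$ matrix $B$ satisfies $\E e^{x^\top By}\le e^{v\|x\|^2\|y\|^2/2}$ for all $x,y$. A union bound over $1/4$-nets of the two unit spheres gives $\|B\|\le C\sqrt v(\sqrt{m+n}+t)$ with probability at least $1-2e^{-t^2}$ \cite[Sec.~4.4]{Ver}. For any family of at most $K^2$ such matrices, therefore,
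\begin{equation}\label{eq:net}
\max\|B\|\prec\sqrt{v(m+n+\log K)} .
\end{equation}
We also use two published inequalities.
\begin{itemize}
\item \emph{Talagrand's comparison} \cite[Secs.~8.5--8.6]{Ver}. Let a random vector $y$ satisfy $\E e^{a^\top y}\le e^{\|a\|^2/2}$ for all $a$, and let $g$ be standard Gaussian. For every bounded set $S$, $\|\sup_{a\in S}|a^\top y|\|_{L_2}\le C(\E\sup_{a\in S}a^\top g+\sup_{a\in S}\|a\|)$.
\item \emph{Bandeira and van Handel} \cite[Theorem~3.1]{BvH}. A $K\times K$ matrix with independent $\mathcal N(0,c_{jk}^2)$ entries, where $c_{jk}=c_{kj}\ge0$, has expected norm at most $C[\max_k(\sum_jc_{jk}^2)^{1/2}+\max_{j,k}c_{jk}\sqrt{\log K}]$.
\end{itemize}
Define $|\Psi|_L^2=\sum_k\sum_{j\in\Nk}L_{jj}L_{kk}\Psi_{jk}^2$.

\begin{lemma}[Comparison]\label{lem:comp}
If a random matrix $T$ is supported on $\mathcal G$ and $\E e^{\langle\Psi,T\rangle}\le e^{v|\Psi|_L^2/2}$ for all $\Psi$, then $\E\|T\|^2\le Cv\,\tau(L)$.
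\end{lemma}
\begin{proof}
Let $c_{jk}=\sqrt{L_{jj}L_{kk}}$ for $j\in\Nk$, and $c_{jk}=0$ otherwise. Apply the first inequality to $y=(T_{jk}/(\sqrt v\,c_{jk}))_{j\in\Nk}$ and $S=\{(c_{jk}x_jx'_k)_{j\in\Nk}:\|x\|,\|x'\|\le1\}$. The supremum equals $\|T\|/\sqrt v$, and $S$ has radius at most $\lambda$. By the second inequality, the expected Gaussian supremum is at most $C\sqrt{\tau(L)}$.
\end{proof}

\paragraph{Finite-time behavior of a run}
\begin{lemma}\label{lem:run}
We have $\E[e^{\langle B,Z\rangle}|X]\le e^{\phi\|B\|_F^2}$ for all $B\in\R^{M\times K}$, and $\max_k\|p_k\|\prec\sqrt M\,\bar b$.
\end{lemma}
\begin{proof}
Since $(1-\nu\mu_i)(1+\nu\mu_i/2)\le1-\nu\mu_i/2$, induction and \eqref{eq:steps} give
\begin{equation}\label{eq:sum}
\sum_{i\le n}\mu_i^2\prod_{i<j\le n}(1-\nu\mu_j)\le\frac{2\mu_n}\nu .
\end{equation}
Let $v_0=0$ and $v_i=(1-\nu\mu_i)^2v_{i-1}+\mu_i^2\sigma^2$. By \eqref{eq:sum}, $v_i\le2\mu_i\sigma^2/\nu$. Successive conditioning gives $\E[e^{\langle B,Z\rangle}|X]\le e^{v_N\|B\|_F^2/2}$, which proves the first claim.

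Let $\bar w_{k,i}$ be the iterates of \eqref{eq:sgd} without noise, and let $y_i$ denote either $z_{k,i}$ or $w_{k,i}-\bar w_{k,i}$. In both cases $y_0=0$ and $y_i=a_i-\mu_is_{k,i}$, where $a_i$ is $\mathcal F_{i-1}$-measurable and $\|a_i\|\le(1-\nu\mu_i)\|y_{i-1}\|$. As in \cite{HKZ}, write $e^{t\|y\|^2}=\E_ge^{\sqrt{2t}g^\top y}$ with $g$ standard Gaussian. Integrating over the noise and then over $g$ gives
\[
\E[e^{t\|y_i\|^2}|\mathcal F_{i-1}]\le(1-2t\mu_i^2\sigma^2)^{-M/2}\exp\Big(\frac{t\|a_i\|^2}{1-2t\mu_i^2\sigma^2}\Big).
\]
By induction, $\E e^{t\|y_i\|^2}\le(1-2tv_i)^{-M/2}$ for $0\le t<1/(2v_i)$. Take $t=1/(4v_i)$, apply a union bound, and use $\log K\le M$. This yields
\begin{equation}\label{eq:norms}
\max_k\|z_{k,i}\|^2+\max_k\|w_{k,i}-\bar w_{k,i}\|^2\prec M\mu_i\sigma^2/\nu .
\end{equation}

Let $\rho=\prod_{i\le N}(1-\nu\mu_i)$. By \eqref{eq:net}, $\max_k\|w_k^o\|/\sqrt{M\Sigma_{kk}}\prec1$. The last condition in \eqref{eq:steps} then gives $\rho\max_k\|w_k^o\|\prec\lambda^{-1/2}$. From $\|p_k\|\le\rho\|w_k^o\|+\|w_{k,N}-\bar w_{k,N}\|+\|z_{k,N}\|$ we obtain
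\[
\max_k\|p_k\|\prec\lambda^{-1/2}+\sqrt{M\phi}.
\]
Alternatively, unroll \eqref{eq:p} and use Minkowski's inequality, \eqref{eq:norms}, $\mu_{i-1}\le\frac32\mu_i$ and \eqref{eq:sum}. This gives
\[
\max_k\|p_k\|\prec\lambda^{-1/2}+k_HM\phi/\nu .
\]
The smaller of the two bounds is at most $2\sqrt M\,\bar b$.
\end{proof}

\paragraph{The nonlinear remainder}
Let $F_k$ consist of the columns of $L\Lambda^{-1/2}$ indexed by $\Nk$. From $L\preceq2\Lambda\preceq2\lambda I$ we get $F_k^\top\Sigma F_k\preceq2I$ and $\|F_k\|^2\le4\lambda$. Each column of $F_k$ has $\ell_1$ norm at most $2\sqrt\lambda$. For $U\in\R^{M\times K}$ define
\[
\kappa(U)=M^{-1/2}\max_k\max\{\|UQ_k\|,\|UF_k\|\}.
\]
By \eqref{eq:net} and Lemma~\ref{lem:run}, $\kappa(X)\prec1$ and $\kappa(Z)\prec\sqrt{\lambda\phi}$. Bounding spectral norms by Frobenius norms and using \eqref{eq:small},
\[
\kappa(P)\le2\sqrt{\lambda d/M}\,\max_k\|p_k\|\prec\sqrt\epsilon .
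\]
The same bounds hold for the second run. In particular,
\begin{equation}\label{eq:kappa}
\kappa(Y')+\kappa(X+P)\prec\sqrt{1+\lambda\phi}.
\end{equation}

We now bound $r(\cdot)$ for each term of \eqref{eq:dec}. By \eqref{eq:wishart} and a union bound, $r(E_0)\prec\sqrt{h/M}$. Given $(X,Y')$, the matrices $Q_k^\top Z^\top Y'Q_k/M$ satisfy the hypothesis of \eqref{eq:net} with $v=4\lambda\phi\,\kappa(Y')^2/M$. Hence
\[
r(Z^\top Y'/M)\prec\sqrt{\lambda\phi(1+\lambda\phi)h/M}\le\sqrt\epsilon ,
\]
and likewise for $(X+P)^\top Z'/M$. Since $r(U^\top U'/M)\le\kappa(U)\kappa(U')$, the third term has $r\prec\sqrt\epsilon$ and the fourth has $r\prec\epsilon$. Thus $r(E)\prec\sqrt\epsilon$, and Lemma~\ref{lem:lin} gives
\begin{equation}\label{eq:rem}
\|\widetilde L-L+\T(E)\|+\|\T(P^\top P'/M)\|\prec\lambda\sqrt d\,\epsilon .
\end{equation}
It remains to bound $\T$ on the first three terms of \eqref{eq:dec}.

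\paragraph{The fluctuation terms}
Fix $\Psi$ with columns $\psi_k$, and let $\Xi$ have columns $\Gamma_k\psi_k$. Then $\Xi$ is supported on $\mathcal G$, and $\langle\Psi,\T(B)\rangle=\Tr(\Xi^\top BL)$. Consequently,
\begin{equation}\label{eq:dual}
\langle\Psi,\T(U^\top Z)\rangle=\langle U\Xi L,Z\rangle,\qquad\langle\Psi,\T(Z^\top U)\rangle=\langle UL\Xi^\top,Z\rangle .
\end{equation}
Put $\alpha_k=\psi_k^\top\Gamma_k\psi_k$. By \eqref{eq:gamma}, $\sum_kL_{kk}\alpha_k\le2|\Psi|_L^2$ and $\|\Xi e_k\|^2\le2\lambda\alpha_k$. Also $\|U\Xi e_k\|^2\le M\kappa(U)^2\alpha_k$. Using $L\preceq2\Lambda$,
\begin{equation}\label{eq:f1}
\|U\Xi L^{1/2}\|_F^2\le2\sum_kL_{kk}\|U\Xi e_k\|^2\le4M\kappa(U)^2|\Psi|_L^2,
\qquad\|U\Xi L\|_F^2\le8\lambda M\kappa(U)^2|\Psi|_L^2 .
\end{equation}
Column $j$ of $UL\Xi^\top$ is $UF_j$ applied to the vector $(\sqrt{L_{kk}}\,\Xi_{jk})_{k\in\mathcal N_j}$. Therefore
\begin{equation}\label{eq:f2}
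\|UL\Xi^\top\|_F^2\le M\kappa(U)^2\sum_kL_{kk}\|\Xi e_k\|^2\le4\lambda M\kappa(U)^2|\Psi|_L^2 .
\end{equation}
Condition on $(X,U)$, where $U=Y'$ is paired with $Z$ and $U=X+P$ is paired with $Z'$. By Lemma~\ref{lem:run} and \eqref{eq:dual}--\eqref{eq:f2}, Lemma~\ref{lem:comp} applies to $\T(Z^\top Y'/M)$ and to $\T((X+P)^\top Z'/M)$ with $v=16\lambda\phi\,\kappa(U)^2/M$. Averaging with \eqref{eq:kappa} gives
\begin{equation}\label{eq:fl}
\E\Big\|\T\Big(\frac{Z^\top Y'+(X+P)^\top Z'}M\Big)\Big\|^2\le C\lambda\phi(1+\lambda\phi)\frac{\tau(L)}M .
\end{equation}

For $E_0$ we use Gaussian decoupling, as is done for masked covariances in \cite{LV}. Let $\check X$ be an independent copy of $X$. Rotating the pair $(X,\check X)$ by $45^\circ$ shows that $X^\top X-\check X^\top\check X$ has the law of $X^\top\check X+\check X^\top X$. Jensen's inequality then gives $\E\|\T(E_0)\|^2\le4\E\|\T(\check X^\top X/M)\|^2$. Given $\check X$, the variable $\langle\Psi,\T(\check X^\top X)\rangle=\langle\check X\Xi L,X\rangle$ is centered Gaussian with variance $\|\check X\Xi L^{1/2}\|_F^2$. By \eqref{eq:f1} and Lemma~\ref{lem:comp},
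\begin{equation}\label{eq:e0}
\E\|\T(E_0)\|^2\le C\tau(L)/M .
\end{equation}

\paragraph{The bias terms}
Applying Lemma~\ref{lem:lin} directly to $X^\top P/M$ would lose a factor $d$ in the floor. We show instead that, to first order, the bias only rescales each task. For each $j$ write
\[
X=w_j^oe_j^\top\Sigma/\Sigma_{jj}+X^{(j)} .
\]
The matrix $X^{(j)}$ is independent of $w_j^o$. Its rows are independent centered Gaussian vectors with a common covariance at most $\Sigma$. The vector $p_j$ is a function of $w_j^o$ and the trajectory of agent $j$. By part 2) of Assumption~\ref{as:sg}, $X^{(j)}$ is therefore independent of $(w_j^o,p_j)$. We obtain $X^\top P/M=\Sigma\Theta+G$, where $\Theta$ is diagonal and
\[
\Theta_{jj}=\frac{p_j^\top w_j^o}{M\Sigma_{jj}},\qquad Ge_j=\frac{\|p_j\|}M\gamma_j,\qquad\gamma_j=(X^{(j)})^\top\frac{p_j}{\|p_j\|}.
\]
If $p_j=0$, any fixed unit vector replaces $p_j/\|p_j\|$.

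Each $\gamma_j$ is centered Gaussian with covariance at most $\Sigma$, so $\max_{j,k}\|Q_k^\top\gamma_j\|\prec\sqrt h$ by \eqref{eq:net}. With Lemma~\ref{lem:run} and \eqref{eq:small}, this gives
\[
r(G^\top)=r(G)\le\sqrt{2\lambda d}\,\max_{j,k}\|Q_k^\top Ge_j\|\prec\sqrt{\lambda d}\,\bar b\sqrt{h/M}\le\epsilon .
\]
Since $\Theta\ell_k$ is supported on $\Nk$, we have $\Gamma_k\Sigma\Theta\ell_k=\Theta\ell_k$. Also $\Gamma_k\Theta\Sigma\ell_k=\Theta_{kk}\ell_k$. Hence
\[
\T(\Sigma\Theta)=\Theta L,\qquad\T(\Theta\Sigma)=L\Theta .
\]
Because $\Sigma_{jj}\ge1/\lambda$,
\[
\|\Theta\|\le\max_j\frac{\|w_j^o\|}{\sqrt{M\Sigma_{jj}}}\cdot\sqrt{\frac\lambda M}\,\max_j\|p_j\|\prec\sqrt\lambda\,\bar b .
\]
The same argument applies to $P'$. Using $\|L\|\le2\lambda$ and Lemma~\ref{lem:lin}, we conclude that
\begin{equation}\label{eq:bias}
\|\T(X^\top P'/M)\|+\|\T(P^\top X/M)\|\prec\lambda^{3/2}\bar b+\lambda\sqrt d\,\epsilon .
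\end{equation}
Finally, $\lambda^3\bar b^2\le\lambda^3b^2(\phi)+C\tau(L)/M$. Combining \eqref{eq:rem}, \eqref{eq:fl}, \eqref{eq:e0} and \eqref{eq:bias} with \eqref{eq:proj} proves \eqref{eq:thm2}.

\paragraph{A single run}
If $Y'=Y$, then
\[
M(E-E_0)=(Z^\top X+X^\top Z)+(X^\top P+P^\top X)+(Z+P)^\top(Z+P).
\]
The first group is bounded as above with $U=X$, and the second as in \eqref{eq:bias}. The last term, divided by $M$, has $r\le\kappa(Z+P)^2\prec\lambda\phi+\epsilon$. For $\lambda\phi\le1$ it follows that $r(E)^2\prec\lambda\phi+\epsilon$. The right side of \eqref{eq:rem} thus becomes $\lambda\sqrt d(\epsilon+\lambda\phi)$, which adds $Cd\lambda^4\phi^2$ to the bound. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
It suffices to prove the bound for each term separately. We use the two-point, Assouad and Fano methods \cite[Ch.~2]{Tsy}. The two-point bound takes the following form. If two parameters are at distance $\theta$ and the corresponding laws are within total variation $1/2$, then the two mean-square errors of any estimator average at least $\theta^2/8$.

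\paragraph{The fluctuation term}
Take $J_k(w)=\frac\nu2\|w-w_k^o\|^2$. Whatever the query, its answer is equivalent to observing $w_k^o$ in $\mathcal N(0,\sigma^2\nu^{-2}I)$ noise. The averages of these observations are sufficient. They form $M$ independent rows with law $\mathcal N(0,C_L)$, where $C_L=L^{-1}+\phi_*I$.

Let $L$ and $L'$ have spectra in $[\lambda/4,\lambda]$, so that the bounds on $L_{kk}$ and $\Sigma_{kk}$ defining our class hold. Then $\|C_L-C_{L'}\|_F\le16\lambda^{-2}\|L-L'\|_F$ and $C_{L'}\succeq(\lambda^{-1}+\phi_*)I$. The eigenvalues $x_j$ of $C_{L'}^{-1/2}(C_L-C_{L'})C_{L'}^{-1/2}$ satisfy $1+x_j\ge1/4$, so $x_j-\log(1+x_j)\le4x_j^2$. The Kullback--Leibler divergence between the two experiments is therefore
\begin{equation}\label{eq:kl}
\frac M2\sum_j\big(x_j-\log(1+x_j)\big)\le\frac{512M\|L-L'\|_F^2}{\lambda^2(1+\lambda\phi_*)^2}.
\end{equation}
Let $\theta=\lambda(1+\lambda\phi_*)/(64\sqrt M)$. The hypothesis on $M$ gives $d\theta\le\lambda/64$ and $\theta\sqrt{\log K}\le\lambda/64$.

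Choose $k$ with $n_k=d$, and consider
\[
L_\xi=\frac\lambda2I-\theta\sum_{j\in\Nk\setminus\{k\}}\xi_j(e_je_k^\top+e_ke_j^\top),\qquad\xi\in\{0,1\}^{d-1}.
\]
These matrices lie in $\mathcal C_{\mathcal G}$ and have spectra in $[\lambda/4,\lambda]$. Flipping one bit costs divergence at most $1/4$ by \eqref{eq:kl}, and hence total variation at most $1/2$ by Pinsker's inequality. Average over $\xi$ and apply the two-point bound to each entry of column $k$. Since $\|\widehat L-L\|\ge\|(\widehat L-L)e_k\|$, we get $\mathcal R_N\ge(d-1)\theta^2/8$. Here $d\ge2$ because $\mathcal G$ is connected.

For $K\ge4$, consider also $L_j=\frac\lambda2I+\frac\theta2\sqrt{\log K}\,e_je_j^\top$ for $j=1,\ldots,K$. Their pairwise spectral distances equal $\frac\theta2\sqrt{\log K}$, and their pairwise divergences are at most $(\log K)/16$. By Fano's inequality, any test among them has average error probability at least $7/16$. Hence $\mathcal R_N\ge c\theta^2\log K$. For $K<4$ this follows from the previous bound. This proves the first term of \eqref{eq:thm3}.

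\paragraph{The floor}
We move each minimizer by changing its cost inside a ball that the procedure is unlikely to find. Fix a smooth function $\chi$ with $\chi=1$ on $(-\infty,1/4]$ and $\chi=0$ on $[1,\infty)$. For a unit vector $u$, the function $f_u(y)=(u^\top y)\chi(\|y\|^2)$ vanishes outside the unit ball. By the chain rule, its second and third derivatives have operator norms at most an absolute constant $C_0\ge1$, in every dimension. Set
\[
\bar\phi=\min\{\phi_*,1/\lambda\},\qquad R^2=\frac{M\bar\phi}{50},\qquad a=\frac{\min\{R,\,k_HR^2/\nu\}}{4C_0},\qquad\alpha=\frac a2\sqrt{\frac\lambda M}\le\frac18 .
\]
Let $x_1,\ldots,x_K$ be independent $\mathcal N(0,I_M/\lambda)$ vectors. We compare two problems.

In Problem 0, $J_k(w)=\nu\|w-x_k\|^2$. Thus $w_k^o=x_k$ and $L=L_0\triangleq\lambda I$.

In Problem 1, if $\|x_k\|\le2\sqrt{M/\lambda}$, let
\begin{equation}\label{eq:bump}
J_k(w)=\nu\|w-x_k\|^2-2\nu\alpha\,x_k^\top(w-x_k)\,\chi\Big(\frac{\|w-x_k\|^2}{R^2}\Big).
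\end{equation}
Otherwise let $J_k(w)=\nu\|w-(1+\alpha)x_k\|^2$.

The term subtracted in \eqref{eq:bump} equals $2\nu\alpha\|x_k\|Rf_u((w-x_k)/R)$ with $u=x_k/\|x_k\|$, and $\alpha\|x_k\|\le a$. Its Hessian has norm at most $2\nu aC_0/R\le\nu/2$ and Lipschitz constant at most $2\nu aC_0/R^2\le k_H$. Since $\delta\ge3\nu$, Assumption~\ref{as:cost} holds.

On the ball $\|w-x_k\|\le R/2$, the gradient of \eqref{eq:bump} is $2\nu(w-(1+\alpha)x_k)$. This ball contains $(1+\alpha)x_k$, because $a\le R/4$. Hence $w_k^o=(1+\alpha)x_k$ for every value of $x_k$. In particular, $J_k$ is determined by $w_k^o$, and the tasks are exactly Gaussian. Problem 1 thus belongs to our class, with $L=L_1\triangleq\lambda(1+\alpha)^{-2}I$. The two Laplacians satisfy
\begin{equation}\label{eq:sep}
\|L_0-L_1\|^2\ge\lambda^2\alpha^2/4\ge c\lambda^3b^2(\bar\phi).
\end{equation}

Run any procedure on both problems with the same $x_k$, the same noise and the same internal randomness. By induction over the rounds, the transcripts coincide unless some $\|x_k\|$ exceeds $2\sqrt{M/\lambda}$, or some query of an agent $k$ in Problem 0 lies within distance $R$ of $x_k$.

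In Problem 0, each answer is equivalent to observing $x_k$ in $\mathcal N(0,\sigma^2I/(4\nu^2))$ noise. Given all earlier answers and the internal randomness, $x_k$ is therefore Gaussian with covariance $tI$, where $t\ge(\lambda+4/\phi_*)^{-1}\ge\bar\phi/5$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. Each query thus lands within $R$ of $x_k$ with probability at most
\[
\Pr(\|g\|^2\le M/10)\le(0.1e^{0.9})^{M/2}\le2^{-M},
\]
where $g\sim\mathcal N(0,I_M)$ and we used the Chernoff bound. Similarly, $\Pr(\|x_k\|>2\sqrt{M/\lambda})\le(4e^{-3})^{M/2}\le2^{-M}$.

The transcripts therefore differ with probability at most $K(N+1)2^{-M}\le1/2$. The two-point bound and \eqref{eq:sep} give $\mathcal R_N\ge c\lambda^3b^2(\bar\phi)$. \hfill$\blacksquare$

\end{document}
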